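\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Safe}{\textnormal{\textsc{Safe}}}
\newcommand{\Fail}{\textnormal{\textsc{Fail}}}

\begin{document}
\title{Matching the Best Abstract Neural Network Without Finding It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Deep Neural Network (DNN) can be verified by merging groups of its nodes and
analyzing the smaller Abstract Neural Network (ANN) that results. Success
depends on which nodes are merged, and existing methods choose them
heuristically. We show that this choice can be avoided. For a ReLU network with
$n$ hidden nodes, let $k$ be the size of the smallest ANN that proves a given
property, over all partitionings and all abstract domains. We give a
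deterministic verifier that proves the property by solving $O(kn^{k+1})$ linear
programs. It is not given a good partitioning and does not find one; indeed,
approximating $k$ within a factor $n^{1-\varepsilon}$ is NP-hard. Under the
Strong Exponential Time Hypothesis the exponent is optimal up to an additive
constant, even for verifiers that are given the partitioning. For the interval
domain, where a given partitioning can be checked with $2^k$ linear programs,
the exponent remains optimal up to logarithmic factors if Learning with Errors
is exponentially hard. The same method compresses a network to $k$ nodes with a
certified precision within a factor of two of the best $k$-node merging.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Verifying a Deep Neural Network (DNN) is NP-hard~\cite{reluplex}, and complete
verifiers take time exponential in the number of nodes. Abstraction aims to
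reduce that number. Prabhakar and Afzal~\cite{inn} merge groups of nodes and
replace their weights by intervals. Sotoudeh and Thakur~\cite{ann} extend the
construction to arbitrary abstract domains, obtaining \emph{Abstract Neural
Networks} (ANNs). A safety property proved for the ANN also holds for the
original network.

The hope behind this work is that a large network which is safe for a simple
reason should be cheap to verify. The cost should depend on the size $k$ of the
smallest abstraction that proves the property. Both constructions, however, take
the partitioning of the nodes as an input, and how to choose it was left
open~\cite[Sect.~8]{ann}. There are exponentially many candidates already for
$k=2$. Later tools choose by clustering~\cite{deepabstract} or by refinement on
spurious counterexamples~\cite{egk,liu}. To our knowledge, no verifier was known
to run in polynomial time even when a constant number of abstract nodes
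suffices.

In this paper we determine how much a small abstraction helps a verifier that
has not been told what it is. Let $n$ be the number of hidden nodes.
\begin{enumerate}
\item One algorithm proves every property that any $k$-node abstraction proves,
  whatever its partitioning and domain, using at most $(kn+1)(n+1)^k$ linear
  programs (Theorem~\ref{thm:main}). The guarantee extends to abstractions of
  any size that have a branch-and-bound proof of depth $k$
  (Theorem~\ref{thm:bab}).
\item In time $n^{O(k)}$ one can compute a sound $k$-node interval network
  whose output sets are at most twice as wide, in the worst case over the
  inputs, as those of the best $k$-node abstraction
  (Theorem~\ref{thm:compress}).
\item A nearly optimal partitioning is NP-hard to find
  (Theorem~\ref{thm:partition}).
\item Under standard hypotheses the exponent $k$ is necessary. This holds up to
  an additive constant for polyhedra (Theorem~\ref{thm:seth}) and up to a factor
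  $O(\log^2 k)$ for intervals (Theorem~\ref{thm:lwe}).
\end{enumerate}

The main idea is to read a merge as a case distinction on which node of the
group is largest. A partitioning fixes all groups in advance. We let each group
depend on the outcomes of the earlier case distinctions. This gives more proofs,
and it also makes the search monotone: one can start with every node in every
group and delete nodes without ever backtracking.

\subsubsection{Outline}
Section~\ref{sec:motivation} illustrates the idea, and Section~\ref{sec:prelim}
gives definitions. Section~\ref{sec:cert} introduces envelope certificates.
Section~\ref{sec:alg} presents the algorithm and the main theorem.
Section~\ref{sec:inst} states its extensions and the lower bounds, which are
proved in the appendices. Section~\ref{sec:proof} proves the main theorem.
Sections~\ref{sec:related} and~\ref{sec:conclusion} cover related work and open
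questions.

\section{Motivation}
\label{sec:motivation}

For $p\ge2$, consider the network
\[
  N_p(t,s)=\sum_{i=1}^p \relu(t-s_i)-p\cdot\relu(t)-\relu(s_1)
\]
on inputs $t\in[-1,1]$ and $s\in[0,1]^p$. Call its hidden nodes
$h_1,\dots,h_p$, $o$ and $g$, in this order. We want to prove $N_p\le0$.

Suppose a verifier splits nodes into their two phases and replaces each unsplit
node by the convex hull of its graph~\cite{ehlers,bunel}. It then needs $2^p$
branches. All phase patterns of the $h_i$ occur, every branch contains the
origin, and at the origin a single unsplit $h_i$ lets the relaxed output be
positive.

\subsection{Merging as a Case Distinction}
Merging $h_1,\dots,h_p$ gives an interval network with three hidden nodes. The
merged node has pre-activation at most $t$ and outgoing weight $p$, so this
network proves the property.

This proof uses little information about the merged nodes. It is enough to know
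that none of them outputs more than the ReLU of the \emph{largest}
pre-activation in the group. Once we know which pre-activation is largest, or
that none is positive, this is a set of linear constraints. Hence $p+1$ cases
can replace $2^p$ cases.

The same view suggests how to discover a group. Suppose the group is too large
and the proof fails in the case where node $r$ is largest. Removing other nodes
only removes constraints from that case, so it cannot help. The node $r$ itself
must go.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Deep Neural Networks}
\begin{definition}
A \emph{DNN} $N$ with $L$ hidden layers is given by rational matrices
$M^{(1)},\dots,M^{(L+1)}$. Its \emph{trace} on $x\in\R^d$ is the tuple
$(x,w,u,y)$ determined by
\begin{equation}
\label{eq:affine}
  u^{(0)}=x,\qquad w^{(\ell)}=M^{(\ell)}\binom{u^{(\ell-1)}}{1}
  \quad(1\le\ell\le L+1),\qquad y=w^{(L+1)},
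\end{equation}
and $u^{(\ell)}=\relu(w^{(\ell)})$ for $1\le\ell\le L$. We write $N(x)=y$.
\end{definition}
We number the hidden nodes of all layers by $[n]=\{1,\dots,n\}$. The
pre-activation of node $j$ is $w_j$ and its value is $u_j$. Biases are the
weights leaving a constant node.

\begin{definition}
A \emph{specification} is a set $\Phi$ of forbidden input-output pairs, given as
a finite union of rational polyhedra. Strict inequalities are allowed. The
network is \emph{safe} if $(x,N(x))\notin\Phi$ for every $x$.
\end{definition}
Our algorithms treat the polyhedra of $\Phi$ one at a time, so we describe them
for a single polyhedron.

\subsection{Abstract Neural Networks}
We recall the construction of~\cite{ann}. A \emph{partitioning} divides each
hidden layer into \emph{blocks}. Input, output and constant nodes are always
singleton blocks. The \emph{size} of a partitioning is its total number of
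hidden blocks.

\begin{definition}
A \emph{merging} of a layer matrix $M$ is a matrix $H$, indexed by blocks, of
the form
\[
  H_{IJ}=|J|\sum_{i\in I}\sum_{j\in J}\alpha_iM_{ij}\beta_j,
\]
where $\alpha$ and $\beta$ are non-negative and sum to one on each block.
\end{definition}

\begin{definition}
An \emph{abstraction} $T$ of $N$ consists of a partitioning and, for each layer,
a set of matrices containing all mergings of that layer. Choosing one matrix
from each set gives a DNN, called an \emph{instantiation}. The set $T(x)$
consists of the outputs of all instantiations on $x$. We say that $T$
\emph{proves} $\Phi$ if there is no $(x,y)\in\Phi$ with $y\in T(x)$.
\end{definition}

The layer-wise algorithm of~\cite{ann} returns an abstraction in this sense for
every choice of abstract domains. The \emph{interval abstraction}~\cite{inn}
uses the entrywise interval hull of the mergings. The \emph{polyhedral
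abstraction} uses their convex hull. For a safe network, let $k^*(N,\Phi)$ be
the least size of an abstraction that proves $\Phi$. Taking singleton blocks
shows that $k^*\le n$.

\section{Envelope Certificates}
\label{sec:cert}

The equation $u_j=\relu(w_j)$ consists of a convex inequality and a non-convex
one. We keep the first for every node and impose the second only on groups.

\begin{definition}
A \emph{relaxed trace} is a tuple $(x,w,u,y)$ that satisfies~\eqref{eq:affine}
and has $u_j\ge0$ and $u_j\ge w_j$ for all $j\in[n]$. We write $Q$ for the
polyhedron of relaxed traces with $(x,y)\in\Phi$.
\end{definition}

\begin{definition}
Put $w_0=0$. For $B\subseteq[n]$ and $r\in B\cup\{0\}$, the \emph{case}
$E(B,r)$ is the linear system
\[
  u_j\le w_r\qquad\text{for all }j\in B.
\]
The \emph{envelope} of $B$ is the disjunction of its cases.
\end{definition}
Every trace satisfies every envelope: choose $r\in B\cup\{0\}$ with $w_r$
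largest. On a relaxed trace, the envelope of $\{j\}$ says exactly that
$u_j=\relu(w_j)$. The usual split of a node into two phases is therefore a
special case.

For a sequence $\pi=(r_1,\dots,r_t)$ over $\{0,\dots,n\}$, write $\pi_{<i}$ for
$(r_1,\dots,r_{i-1})$.

\begin{definition}
An \emph{envelope tree} of depth $k$ assigns a set $B_\pi\subseteq[n]$ to each
sequence $\pi$ of length less than $k$. A sequence $(r_1,\dots,r_t)$ with
$t\le k$ is \emph{live} if $r_i\in B_{\pi_{<i}}\cup\{0\}$ for all $i\le t$. A
\emph{leaf} is a sequence $\pi$ of length $k$, and its polyhedron is
\[
  Q_\pi=Q\cap\bigcap_{i=1}^kE(B_{\pi_{<i}},r_i).
\]
The tree is a \emph{certificate} if $Q_\pi=\emptyset$ for every live leaf $\pi$.
\end{definition}

The sets may be empty, may overlap, may contain nodes of different layers, and
may differ between branches. Appending $0$ to a live sequence always gives a
live sequence. A certificate is checked with one linear program per live leaf,
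and the check refers only to the original network.

\section{The Deletion Algorithm}
\label{sec:alg}

Algorithm~\ref{alg:main} starts from the largest envelope tree. When a live leaf
has a feasible point, it deletes the last nonzero label of that leaf from the
set in which that label was chosen.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A DNN $N$ with $n$ hidden nodes, a polyhedron $\Phi$, a depth $k$.}
\KwOut{\Safe{} with a certificate, or \Fail.}
$B_\pi\gets[n]$ for every sequence $\pi$ of length less than $k$\;
\While{some live leaf $\pi=(r_1,\dots,r_k)$ has $Q_\pi\ne\emptyset$}{
  \lIf{every $r_i$ is $0$}{\Return \Fail}
  $t\gets\max\{i : r_i\ne0\}$\;
  $B_{\pi_{<t}}\gets B_{\pi_{<t}}\setminus\{r_t\}$\;
}
\Return \Safe{} and the sets $B_\pi$\;
\caption{$\mathrm{Verify}(N,\Phi,k)$}
\label{alg:main}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg:main} can be run with at most $(kn+1)(n+1)^k$ linear
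feasibility tests, each of polynomial size. Moreover:
\begin{enumerate}
\item[(i)] If it returns \Safe, then $N$ is safe.
\item[(ii)] It returns \Safe{} if and only if a certificate of depth $k$ exists.
\item[(iii)] It returns \Safe{} if some abstraction of size at most $k$ proves
  $\Phi$, whatever the partitioning and abstract domains.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Trying $k=0,1,2,\dots$ verifies a safe
network in time $n^{k^*}$ times a fixed polynomial in the input length. The
answer \Fail{} shows that no abstraction of size at most $k$ proves $\Phi$. For
$k=n$ it shows that the network is unsafe.

\begin{remark}
\label{rem:cuts}
The theorem remains true, with the same proof, if we add to $Q$ any linear
constraints that hold on all traces with $(x,y)\in\Phi$. The algorithm can thus
be combined with any linear relaxation of the network.
\end{remark}

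\subsection{Walkthrough Example}
\begin{example}
Take $N_p$ from Section~\ref{sec:motivation}, let $\Phi$ forbid $y>0$ on the
input box, and let $k=1$. The only set starts as $\{h_1,\dots,h_p,o,g\}$.

The leaf $g$ is feasible. Indeed, take $t=0$, $s=(1,0,\dots,0)$, $u_o=0$ and
$u_g=u_{h_i}=1$ for all $i$, which gives $y=p-1$. So $g$ is deleted. At every
other leaf $r$ we have $w_r\le u_o$, hence $u_{h_i}\le u_o$ for all $i$, and so
$y\le0$. The algorithm returns \Safe.

Now give the $h_i$ distinct positive output weights $a_i$, and give $o$ the
weight $-\sum_ia_i$. The same certificate works. Yet no abstraction that merges
two of the $h_i$ proves the property. At $t=1$, $s=0$ the true output is zero,
and shifting $\beta$ towards the larger weight makes it positive. Thus depth one
can suffice when $k^*\ge n-2$.
\end{example}

\section{Instantiations and Lower Bounds}
\label{sec:inst}

\subsection{Large Abstractions with Shallow Proofs}
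A verifier run on an abstraction usually splits only some of its nodes on each
branch. Let $\Delta[a,b]$ be the convex hull of the graph of $\relu$ on $[a,b]$.
Fix an abstraction $T$ and an interval $[a_I,b_I]$ for each hidden block $I$.

\begin{definition}
A \emph{relaxed run} of $T$ is a tuple $(x,z,v,y)$ that satisfies the
equations~\eqref{eq:affine} of some instantiation, with $z,v$ in place of $w,u$,
and has $(z_I,v_I)\in\Delta[a_I,b_I]$ for every hidden block $I$. A
\emph{splitting proof} is a binary tree in which each inner vertex names a block
$I$ and branches into $v_I=0\ge z_I$ and $v_I=z_I\ge0$. At each leaf, no relaxed
run with $(x,y)\in\Phi$ may satisfy all the branch conditions.
\end{definition}

\begin{theorem}
\label{thm:bab}
Add valid constraints $(w_j,u_j)\in\Delta[a_j,b_j]$ to $Q$. Suppose that some
abstraction, of any size, has a splitting proof of depth at most $k$ in which
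$[a_j,b_j]\subseteq[a_I,b_I]$ whenever $j\in I$. Then
Algorithm~\ref{alg:main} returns \Safe{} at depth $k$. The containment holds
if both networks obtain their bounds by interval propagation from an input box.
\end{theorem}
The proof is in Appendix~\ref{app:bab}.

\subsection{Monotone Merging}
Elboher, Gottschlich and Katz~\cite{egk} merge nodes differently. Their network
has one output, to be bounded from above, and we take its inputs to be
non-negative. After nodes are duplicated, each hidden node has the type
\emph{increasing} or \emph{decreasing}, and the output is increasing. Weights
between nodes of equal type are non-negative, and weights between nodes of
different type are non-positive. Each block has a single type. The abstract
network is a DNN whose weights satisfy $H_{IJ}\ge\sum_{j\in J}M_{ij}$ for all
$i\in I$ if $I$ is increasing, and the reverse inequality if $I$ is decreasing.

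\begin{proposition}
If such an abstract network with $k$ hidden nodes proves the bound, then
Algorithm~\ref{alg:main}, run on the duplicated network, returns \Safe{} at
depth~$k$.
\end{proposition}
\begin{proof}
Take a relaxed trace that satisfies the envelopes of the blocks. Let $z_I$ and
$v_I$ be the pre-activations and values of the abstract network on the same
input. We show by induction on layers that $u_i\le v_I$ on increasing blocks and
$u_i\ge v_I$ on decreasing blocks. For $i$ in an increasing block $I$,
\[
  w_i\le\sum_J\sum_{j\in J}M_{ij}v_J\le z_I,
\]
so the envelope gives $u_i\le v_I$. In a decreasing block we get $w_i\ge z_I$ in
the same way, so $u_i\ge\relu(w_i)\ge v_I$. Hence $y$ is at most the abstract
output. Using the $i$th block at every sequence of length $i-1$ gives a
certificate, and Theorem~\ref{thm:main}(ii) applies. \qed
\end{proof}

\subsection{Certified Compression}
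One may want a small proxy network that can be reused for many properties. The
\emph{width} of $T$ on an input polyhedron $X$ is the supremum of
$\|y-y'\|_\infty$ over $x\in X$ and $y,y'\in T(x)$.

\begin{theorem}
\label{thm:compress}
Given $N$, $X$, $k$ and a rational $\theta\ge0$, a deterministic algorithm does
one of the following in time $n^{O(k)}$ times a polynomial in the input length.
\begin{enumerate}
\item[(a)] It correctly reports that every abstraction of size at most $k$ has
  width greater than $\theta$ on $X$.
\item[(b)] It returns a DNN $N'$ with at most $k$ hidden nodes, together with
  certificates that $\|N(x)-N'(x)\|_\infty\le\theta$ for all $x\in X$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:compress}. In case (b), adding
$[-\theta,\theta]$ to each output bias of $N'$ gives an interval network of
width $2\theta$ that over-approximates $N$ on $X$.

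\subsection{Other Activation Functions}
The definitions of Section~\ref{sec:prelim} make sense for any activation
function $\sigma$. Without convexity we need lower envelopes as well, which
doubles the depth.

\begin{theorem}
\label{thm:general}
Let $\sigma$ be continuous and non-negative. There is a sound verifier that
succeeds whenever some abstraction of size at most $k$ proves $\Phi$. It makes
at most $(2kn+1)n^{2k}$ feasibility queries. Each query consists of linear
constraints and at most $2k$ equations of the form $\xi=\sigma(w_r)$.
\end{theorem}
The proof is in Appendix~\ref{app:general}. The theorem covers the sigmoid
directly. It covers $\tanh$ and Leaky ReLU on bounded input regions after the
shift of~\cite[Theorem~4]{ann}.

\subsection{Good Partitionings Are Hard to Find}
Algorithm~\ref{alg:main} never produces a partitioning. Doing so well would mean
coloring graphs.

\begin{theorem}
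\label{thm:partition}
From a graph $G$ with $\nu$ vertices and at least one edge, one can compute in
polynomial time a specification and a safe network with one hidden layer of
$\nu+3$ nodes, with the following properties. Every abstraction that proves the
specification induces a proper coloring of $G$, and some interval abstraction of
size $\chi(G)+3$ proves it. Consequently, for every $\varepsilon>0$ it is
NP-hard to approximate $k^*$ within a factor $n^{1-\varepsilon}$.
\end{theorem}
The proof is in Appendix~\ref{app:partition}.

\subsection{The Exponent Is Necessary}
The next two theorems apply to all verifiers, whether or not they use
abstraction. The Strong Exponential Time Hypothesis (SETH)~\cite{seth} says that
for every $\delta>0$ there is a clause width for which satisfiability of CNF
formulas with $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$.

\begin{theorem}
\label{thm:seth}
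Assume SETH, and fix $k\ge2$ and $\varepsilon>0$. No algorithm running in time
$O(n^{k-\varepsilon})$ distinguishes unsafe networks from networks whose
specification is proved by a polyhedral abstraction of size $k$. This holds for
instances of length $n\cdot\mathrm{polylog}(n)$ with one hidden layer, even if
the partitioning is part of the input.
\end{theorem}
The proof is in Appendix~\ref{app:seth}. For polyhedra, then, knowing the best
partitioning saves at most a fixed polynomial factor in the worst case.

For intervals the partitioning is worth much more. On non-negative inputs, a
given interval abstraction is checked with $2^k$ linear programs, one for each
phase pattern~\cite{inn}. One might hope to approach this cost by a good
refinement strategy. We rule this out under a lattice assumption.

\begin{definition}
\label{def:lwe}
Let $q$ be the least prime with $q\ge m^4$. Let $A'\in\Z_q^{m\times5m}$ and
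$s\in\Z_q^m$ be uniform. Let $e\in\Z^{5m}$ have independent rounded Gaussian
entries with mean zero and standard deviation $m$. \emph{Learning with Errors}
(LWE)~\cite{regev} is the problem of distinguishing $(A',s^TA'+e^T\bmod q)$ from
a uniform pair, with advantage at least $1/4$ for all large $m$.
\end{definition}
The best known algorithms for such parameters take time exponential in $m$.

\begin{theorem}
\label{thm:lwe}
Consider the problem of distinguishing, given $(N,\Phi,k)$, unsafe networks from
networks whose specification is proved by an interval abstraction of size at
most $k$. Allow randomized algorithms with bounded error.
\begin{enumerate}
\item[(i)] If it can be solved in time $2^{k^{O(1)}}n^{o(k/\log^2k)}$ times a
  polynomial in the input length, then LWE can be solved in time $2^{o(m)}$.
\item[(ii)] If it can be solved in polynomial time for $k=O(\log n)$, then LWE
  can be solved in time $2^{O(\sqrt m\log m)}$.
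\end{enumerate}
Both statements hold for networks with one output, where $\Phi$ forbids $y>0$ on
a box of non-negative inputs.
\end{theorem}
The proof is in Appendix~\ref{app:lwe}. In the setting of (ii) the partitioning
is a trapdoor: anyone who knows it can verify the network in polynomial time.

\section{Proof of the Main Theorem}
\label{sec:proof}

We first show that envelopes are at least as precise as any abstraction with the
same blocks. We then show that the algorithm never deletes a node that some
certificate needs.

\subsection{From Relaxed Traces to Instantiations}
Fix an abstraction $T$ and a relaxed trace $(x,w,u,y)$. For each hidden block
$I$ define
\begin{equation}
\label{eq:project}
  v_I=\frac1{|I|}\sum_{i\in I}u_i,\qquad
  z_I=\min\Bigl(v_I,\ \max_{i\in I}w_i\Bigr).
\end{equation}
On input and constant nodes put $v=u$, and on output nodes put $z=y$. Part (a)
of the next lemma uses the mean representatives of~\cite[Lemma~1]{ann}. That
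construction does not need the trace to be exact.

\begin{lemma}
\label{lem:project}
\begin{enumerate}
\item[(a)] The tuple $(x,z,v,y)$ satisfies the equations~\eqref{eq:affine} of
  some instantiation of $T$.
\item[(b)] If $E(I,0)$ holds, then $v_I=0\ge z_I$. If $E(I,r)$ holds for some
  $r\in I$, then $v_I=z_I\ge0$.
\item[(c)] If the envelope of every hidden block holds, then $y\in T(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider one layer matrix $M$. On a hidden column block $J$ put
$\beta_j=u_j/\sum_{j'\in J}u_{j'}$, or $\beta_j=1/|J|$ if the sum is zero. These
numbers are non-negative because $u\ge0$ on hidden nodes. On input and constant
nodes put $\beta_j=1$. In every case $|J|\beta_jv_J=u_j$.

Let $I$ be a hidden row block. Since $u_i\ge w_i$, we have
$v_I\ge\min_{i\in I}w_i$. Hence $z_I$ lies between the smallest and the largest
$w_i$ with $i\in I$. Choose convex coefficients $\alpha_i$ on $I$ with
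$\sum_{i\in I}\alpha_iw_i=z_I$. On output nodes put $\alpha_i=1$. The resulting
merging satisfies
\[
  \sum_JH_{IJ}v_J=\sum_{i\in I}\alpha_i\sum_jM_{ij}u_j
  =\sum_{i\in I}\alpha_iw_i=z_I .
\]

(b) Under $E(I,0)$ we have $w_i\le u_i=0$ for all $i\in I$, so $v_I=0\ge z_I$.
Under $E(I,r)$ with $r\in I$ we have $0\le v_I\le w_r$, so the minimum
in~\eqref{eq:project} equals $v_I$.

(c) By (b), $v_I=\relu(z_I)$ for every hidden block. So $(x,z,v,y)$ is the trace
of the instantiation from (a). \qed
\end{proof}

\subsection{Correctness of Deletion}
\begin{lemma}
\label{lem:invariant}
Let $(B^*_\pi)$ be any certificate of depth $k$. Throughout
Algorithm~\ref{alg:main},
\begin{equation}
\label{eq:invariant}
  B_\pi\supseteq B^*_\pi\quad\text{for every $\pi$ of length less than $k$ that
  is live in $B^*$.}
\end{equation}
Moreover, the algorithm does not return \Fail.
\end{lemma}
\begin{proof}
The invariant holds at the start. Suppose it holds when the algorithm selects a
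leaf $\pi=(r_1,\dots,r_k)$ with $Q_\pi\ne\emptyset$.

We claim that $\pi$ is not live in $B^*$. Otherwise all its prefixes are live in
$B^*$, so $B_{\pi_{<i}}\supseteq B^*_{\pi_{<i}}$ for every $i$. For a fixed label
$r_i$, a larger set imposes more constraints. Hence $Q_\pi$ is contained in the
polyhedron of $\pi$ in $B^*$. That polyhedron is empty, which is a
contradiction.

The all-zero leaf is live in every tree. So $\pi$ has a nonzero label, and the
algorithm does not fail. Write $\pi=(r_1,\dots,r_t,0,\dots,0)$ with $r_t\ne0$.
The deletion could violate~\eqref{eq:invariant} only if $\pi_{<t}$ were live in
$B^*$ and $r_t\in B^*_{\pi_{<t}}$. Then $(r_1,\dots,r_t)$ would be live in
$B^*$, and so would $\pi$, because the remaining labels are zero. This
contradicts the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Keep a worklist that initially contains all $(n+1)^k$ leaves. Repeatedly remove
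a leaf and test it if it is live. When a set $B_\pi$ changes, put the leaves
that extend $\pi$ back on the list. A leaf depends on $k$ sets, and each set
changes at most $n$ times. Hence each leaf enters the list at most $kn+1$ times.
When the list is empty, every live leaf has been found infeasible for its
current sets. This proves termination and the bound on the number of tests.

(i) Suppose $N$ is unsafe, and take a trace with $(x,y)\in\Phi$. It lies in $Q$.
In any envelope tree, choose $r_1,\dots,r_k$ in turn so that $r_i$ maximizes
$w_r$ over $r\in B_{\pi_{<i}}\cup\{0\}$. The resulting leaf is live. Its
polyhedron contains the trace, because $u_j=\max(w_0,w_j)\le w_{r_i}$ for all
$j\in B_{\pi_{<i}}$. So no certificate exists, and the algorithm cannot return
\Safe.

(ii) The algorithm returns \Safe{} only when its sets form a certificate. The
converse follows from termination and Lemma~\ref{lem:invariant}.

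(iii) Let $T$ prove $\Phi$, and list its hidden blocks as $I_1,\dots,I_k$,
padding with empty sets if necessary. Put $B^*_\pi=I_i$ for every $\pi$ of
length $i-1$. A point in the polyhedron of a live leaf would be a relaxed trace
with $(x,y)\in\Phi$ that satisfies the envelope of every block. By
Lemma~\ref{lem:project}(c) it would have $y\in T(x)$, which is impossible. So
$B^*$ is a certificate, and (ii) applies. \qed
\end{proof}

\section{Related Work}
\label{sec:related}

The closest works are those of Prabhakar and Afzal~\cite{inn} and Sotoudeh and
Thakur~\cite{ann}, which prove that merging is sound for a given partitioning.
Elboher et al.~\cite{egk} and Liu et al.~\cite{liu} search for a partitioning by
refinement, and Ashok et al.~\cite{deepabstract} cluster nodes by their sampled
behavior. We know of no bound on the cost of these methods in terms of the best
abstraction. Elboher et al.~\cite{proofs} study how to produce checkable proofs
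once an abstraction has been chosen.

Wurm~\cite{wurm} and Lee~\cite{lee} study the complexity of minimizing networks.
There a smaller network must compute or approximate a given function.
Theorem~\ref{thm:partition} concerns the choice of nodes to merge for a given
specification.

Algorithm~\ref{alg:main} removes candidates from a maximal initial guess, as
Houdini~\cite{houdini} does for program invariants. The form of
Theorem~\ref{thm:main} also has precedents. The Lov\'asz number~\cite{lovasz} is
tractable and lies between the clique number and the chromatic number. In the
same way, our test lies between safety and provability by a small abstraction.
Pitt and Valiant~\cite{pv} showed that enlarging a class of representations can
make a hard learning problem easy.

Theorem~\ref{thm:seth} uses the standard method of splitting the variables into
groups and listing partial assignments~\cite{pw}. The use of cryptography to
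bound proof search goes back to Kraj\'{\i}\v{c}ek and Pudl\'ak~\cite{kp}. Bonet
et al.~\cite{bonet} scaled cryptographic instances down to reach weaker proof
systems, and Arteche et al.~\cite{acg} based such bounds on LWE.
Theorem~\ref{thm:lwe} follows this line of work. Its underlying dichotomy is the
one behind Regev's encryption scheme~\cite{regev}, and its folding networks are
like those of Telgarsky~\cite{telgarsky}.

\section{Conclusion and Future Directions}
\label{sec:conclusion}

If a $k$-node abstraction proves a property of a ReLU network, then the property
can be verified with $O(kn^{k+1})$ linear programs, with no knowledge of the
partitioning or the abstract domain. Nearly optimal partitionings are NP-hard to
find. Under SETH, the exponent of the algorithm is optimal up to an additive
constant.

These are worst-case results, and we have not implemented the algorithm. As
stated it is practical only for small $k$. An implementation could stop at inner
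vertices whose constraints are already infeasible, and it remains to be seen
whether trained networks have shallow certificates. We also do not know whether
the exponent $2k$ in Theorem~\ref{thm:general} is necessary, or whether the
logarithmic factors in Theorem~\ref{thm:lwe} can be removed.

\appendix

\section{Proof of Theorem~\ref{thm:bab}}
\label{app:bab}

Take a point of $Q$ and define $z$ and $v$ by~\eqref{eq:project}. We first show
that $(x,z,v,y)$ is a relaxed run. The affine equations hold by
Lemma~\ref{lem:project}(a). The set $\Delta[a_I,b_I]$ consists of the points
$(z,v)$ with $a_I\le z\le b_I$ and $\relu(z)\le v\le c(z)$, where the chord $c$
is a non-decreasing affine function. Let $\bar w$ be the mean of $w_i$ over $I$.
By convexity $(\bar w,v_I)\in\Delta[a_I,b_I]$. By~\eqref{eq:project} we have
$\bar w\le z_I\le b_I$ and $v_I\ge\relu(z_I)$. Finally
$v_I\le c(\bar w)\le c(z_I)$. So $(z_I,v_I)\in\Delta[a_I,b_I]$.

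Given a sequence $\pi$, walk down the splitting proof. Take the branch
$v_I=0\ge z_I$ for the label $0$, and the other branch for every other label.
Let $B^*_\pi$ be the block named at the vertex reached, or $\emptyset$ if the
walk has reached a leaf. By Lemma~\ref{lem:project}(b), a point in the
polyhedron of a live leaf of $B^*$ would give a relaxed run with $(x,y)\in\Phi$
that satisfies all conditions on a branch of the splitting proof. No such run
exists. Hence $B^*$ is a certificate, and Theorem~\ref{thm:main}(ii) applies.

For the last statement, suppose the containment holds in one layer. Interval
propagation assigns to a node $i$ of the next layer the range of $w_i$ as $u$
varies over the current box. For any such $u$, the block means $v$ lie in the
abstract box. Take $\beta$ as in Lemma~\ref{lem:project}(a), and take
$\alpha_i=1$ on the block $I$ containing $i$. This merging gives $(Hv)_I=w_i$.
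Hence $[a_i,b_i]\subseteq[a_I,b_I]$, and the claim follows by induction. \qed

\section{Proof of Theorem~\ref{thm:compress}}
\label{app:compress}

A \emph{candidate} $N'$ is obtained by keeping at most $k$ hidden nodes of $N$,
at least one per layer, and multiplying the outgoing weights of each kept node
by an integer in $[n]$. There are at most $(n^2+1)^k$ candidates. For each one,
place $N$ and $N'$ side by side on a shared input, with outputs $y$ and $y'$.
Run Algorithm~\ref{alg:main} at depth $2k$ on each polyhedron
\[
  x\in X,\qquad \pm(y_i-y'_i)>\theta .
\]
Return a candidate for which all runs answer \Safe. If there is none, report
(a). A returned candidate satisfies (b) by Theorem~\ref{thm:main}(i).

Suppose that some $T$ of size at most $k$ has width at most $\theta$. Keep one
node from each block, with the size of the block as its multiplier. This
candidate $N'$ is an instantiation of $T$. Consider the blocks of $T$ together
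with the singletons of the hidden nodes of $N'$. These are at most $2k$ sets. A
relaxed trace of the combined network that satisfies all their envelopes has
$y'=N'(x)\in T(x)$. It also has $y\in T(x)$, by Lemma~\ref{lem:project}(c).
Hence $\|y-y'\|_\infty\le\theta$ if $x\in X$. Using one of these sets per level
gives a certificate for each run, so the algorithm does not report (a). \qed

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

Let $Q$ consist only of~\eqref{eq:affine} and $(x,y)\in\Phi$. Use a tree of
depth $2k$ with labels in $[n]$, so that there is no label $0$. The case of a
set $B$ and a label $r\in B$ is now $u_j\le\sigma(w_r)$ for all $j\in B$ on odd
levels, and $u_j\ge\sigma(w_r)$ for all $j\in B$ on even levels.

Start with all sets equal to $[n]$. When a live leaf is feasible, delete its
last label from the set of its parent. When the set of a vertex becomes empty,
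delete the last label of that vertex from the set of its parent. Fail if the set
of the root becomes empty. The worklist argument gives at most $(2kn+1)n^{2k}$
queries.

If the verifier succeeds, every live inner vertex has a non-empty set. A trace
with $(x,y)\in\Phi$ would then reach a feasible live leaf, by choosing
alternately a maximizer and a minimizer of $\sigma(w_r)$. So the verifier is
sound.

Let $T$ prove $\Phi$, with blocks $I_1,\dots,I_k$, repeating a block if there
are fewer than $k$. Let $B^*$ use $I_i$ on levels $2i-1$ and $2i$. At a point
satisfying a live leaf of $B^*$, each block $I$ contains $r$ and $r'$ with
$0\le\sigma(w_{r'})\le u_j\le\sigma(w_r)$ for all $j\in I$. By continuity, the
mean $v_I$ equals $\sigma(z_I)$ for some $z_I$ between $w_r$ and $w_{r'}$. The
construction in Lemma~\ref{lem:project}(a) then gives $y\in T(x)$, which is
impossible. So all live leaves of $B^*$ are infeasible.

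It remains to check the invariant~\eqref{eq:invariant}, now at depth $2k$. While
it holds, a sequence that is live in $B^*$ is neither a feasible leaf nor a
vertex with an empty set. Its last label is therefore not deleted. So the
invariant persists, and the set of the root never becomes empty. \qed

\section{Proof of Theorem~\ref{thm:partition}}
\label{app:partition}

Number the edges of $G$ by $1,2,\dots$ and orient edge $e$ as $(a_e,b_e)$. The
network has an input $x_e\in[0,1]$ for each edge. Its hidden nodes are
\[
  h_a=\relu\Bigl(\sum_{e:\,a_e=a}x_e\Bigr)\quad(a\text{ a vertex}),\qquad
  t_i=\relu\Bigl(\sum_ee^ix_e\Bigr)\quad(i=0,1,2).
\]
For each edge $f$ it has the output
\[
  y_f=h_{b_f}-\nu\,(t_2-2ft_1+f^2t_0)=h_{b_f}-\nu\sum_e(e-f)^2x_e .
\]
The specification forbids $y_f>0$ on the input box, for every $f$.

Given a proper coloring, merge each color class and keep $t_0,t_1,t_2$ as
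singletons. In the interval abstraction, the value of a class $J$ is at most
$\sum_{e:\,a_e\in J}x_e$. Its weight into $y_f$ lies in $[0,\nu]$ if $b_f\in J$,
and is zero otherwise. The class of $b_f$ does not contain $a_f$. Hence every
instantiation satisfies
\[
  y_f\le\nu\sum_{e\ne f}x_e-\nu\sum_e(e-f)^2x_e\le0 .
\]

Conversely, suppose an abstraction $T$ puts $h_{a_f}$ and $h_{b_f}$ in one
block. Take the trace on the $f$th unit vector, raise the value of $h_{b_f}$
from $0$ to $1$, and recompute the outputs. This is a relaxed trace with
$y_f=1$. It satisfies the envelopes of all blocks, because $h_{a_f}$ has
pre-activation $1$. By Lemma~\ref{lem:project}(c), $T$ does not prove the
specification.

Thus $\chi(G)\le k^*\le\chi(G)+3$. Zuckerman~\cite{zuckerman} proved that for
every $\varepsilon>0$ it is NP-hard to approximate $\chi(G)$ within
$\nu^{1-\varepsilon}$. The last claim follows. \qed

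\section{Proof of Theorem~\ref{thm:seth}}
\label{app:seth}

Let $F$ be a CNF formula of fixed clause width with $v$ variables, where we may
assume that $k$ divides $v$. Split the variables into $k$ equal groups. The
network has an input $x_{C,a}$ for each clause $C$ and group $a$. For each group
$a$ and each assignment $\rho$ to its variables, it has a hidden node with
pre-activation
\[
  w_{a,\rho}=1-k\sum_{C\text{ not satisfied by }\rho}x_{C,a}.
\]
Here $\rho$ satisfies $C$ if it makes some literal of $C$ true. The outputs are
$y_a=\sum_\rho u_{a,\rho}$. The polyhedron $\Phi$ is given by
\[
  x\ge0,\qquad\sum_ax_{C,a}=1\ \text{ for all }C,\qquad
  y_a\ge1\ \text{ for all }a .
\]

Suppose $(\rho_1,\dots,\rho_k)$ satisfies $F$. For each $C$, put $x_{C,a}=1$ for
one group $a$ such that $\rho_a$ satisfies $C$, and put $x_{C,a}=0$ for the
other groups. Then $w_{a,\rho_a}=1$ for all $a$, so the network is unsafe.

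Now merge the nodes of each group, and suppose the polyhedral abstraction does
not prove $\Phi$. In every instantiation, $y_a$ is $2^{v/k}$ times the value of
block $a$, and the pre-activation of that block is a convex combination of the
$w_{a,\rho}$. So there is an input allowed by $\Phi$ at which every group $a$
has an assignment $\rho_a$ with $w_{a,\rho_a}>0$. Every clause $C$ has a group
$a$ with $x_{C,a}\ge1/k$, and then $\rho_a$ must satisfy $C$. Hence $F$ is
satisfiable.

The network has $n=k2^{v/k}$ hidden nodes, and the instance can be written down
in time $n\cdot\mathrm{poly}(v)$. An algorithm as in the theorem would decide
$F$ in time $(2^{v/k}+2^{(1-\varepsilon/k)v})\,\mathrm{poly}(v)$ for every
clause width. This contradicts SETH. \qed

\section{Proof of Theorem~\ref{thm:lwe}}
\label{app:lwe}

Given an LWE instance, put $d=5m$. Let $A\in\{0,\dots,q-1\}^{(m+1)\times d}$ be
$A'$ with the second component of the instance appended as a last row. Put
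$b=(0,\dots,0,(q-1)/2)^T$ and $X=[0,m]^d$. Write $\|t\|$ for the distance from
a real number $t$ to the nearest integer.

\paragraph{The uniform case.}
Consider the $(m+1)^{d-1}$ integer points $x\in X$ with $x_1=1$. They are
pairwise linearly independent modulo $q$. Hence the events $Ax\equiv b\pmod q$
are pairwise independent, and each has probability $q^{-m-1}$. By Chebyshev's
inequality, the probability that none of them occurs is at most
$q^{m+1}/(m+1)^{5m-1}$. This is $o(1)$, because $q\le2m^4$.

\paragraph{The LWE case.}
With probability $1-o(1)$, all $|e_j|\le m^2/40$. Then $|e^Tx|\le q/8$ for all
$x\in X$. Let $\lambda\in\{0,\dots,q-1\}^{m+1}$ be congruent to $(-s,1)$. We
have $\lambda^TA=qc^T+e^T$ for an integer vector $c$ with $|c_j|\le(m+1)q$. For
every real $x\in X$,
\begin{equation}
\label{eq:gap}
  \Bigl\|\frac{\lambda^T(Ax-b)}q-c^Tx\Bigr\|
  =\Bigl\|\frac{e^Tx}q-\frac{q-1}{2q}\Bigr\|\ge\frac14 .
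\end{equation}

\paragraph{The network.}
Fix $1\le g\le m$. Split the rows of $A$ into $g$ groups of nearly equal size,
and likewise the columns. A \emph{test} is an affine function of one of the
following two kinds, indexed by its group and its coefficient vector:
\begin{itemize}
\item $\mu^T(Ax-b)/q$, where $\mu\in\{0,\dots,q-1\}^{m+1}$ is supported on one
  row group;
\item $\gamma^Tx$, where $\gamma$ is an integer vector supported on one column
  group and $|\gamma_j|\le(m+1)q$.
\end{itemize}
The list of tests does not depend on $s$ or $e$. Define
\[
  N(x)=1-4\sum_{\text{tests }f}\|f(x)\| ,
\]
and let $\Phi$ forbid $y>0$ on $X$.

All tests are bounded on $X$ by $2^p$ in absolute value, for an integer
$p=\Theta(\log m)$. To compute $\|f\|$, put $a_0=|f|$ and
$a_i=|a_{i-1}-2^{p-i}|$ for $i=1,\dots,p$. Then $a_i\in[0,2^{p-i}]$ and
$\|a_i\|=\|f\|$. Hence $\|f\|=\relu(\frac12-|a_p-\frac12|)$. An absolute value
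takes two ReLU nodes. So each test is computed by its own $2p+5$ nodes in $p+3$
layers. The network has $n=2^{\Theta((m/g)\log m)}$ hidden nodes and can be
built in time $\mathrm{poly}(n)$.

In the uniform case, with probability $1-o(1)$ some integer point $x\in X$ has
$Ax\equiv b\pmod q$. All tests are integers at this point, so $N(x)=1$ and the
network is unsafe.

In the LWE case, select the $2g$ tests given by the restrictions of $\lambda$ to
the row groups and of $c$ to the column groups. By~\eqref{eq:gap} and the
triangle inequality, their values $\|f(x)\|$ sum to at least $1/4$ everywhere on
$X$. Keep their nodes as singletons, and merge all other nodes of each layer
into one block. This partitioning has size
\[
  k=2g(2p+5)+p+3=\Theta(g\log m).
\]
In the interval abstraction, all weights from merged blocks to selected nodes
are zero. So the selected nodes keep their exact values. The last merged block
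has a non-negative value and a negative output weight. Hence every instantiation
has output at most $1-4\cdot\frac14=0$ on $X$, and the abstraction proves
$\Phi$.

\paragraph{The parameters.}
An algorithm for the problem in the theorem therefore solves LWE, with advantage
at least $1/3-o(1)$.

For (i), suppose its running time is $2^{k^C}n^{o(k/\log^2k)}\mathrm{poly}(n)$
with $C\ge1$. Take $g=\lfloor m^{1/(2C)}\rfloor$. Then $k^C=o(m)$,
$\log n=o(m)$ and $\log k=\Theta(\log m)$. Also $(k/\log^2k)\log n=O(m)$. The
total time is $2^{o(m)}$.

For (ii), take $g=\lfloor\sqrt m\rfloor$. Then $k$ and $\log n$ are both
$\Theta(\sqrt m\log m)$. So $k=O(\log n)$, and time polynomial in $n$ is
$2^{O(\sqrt m\log m)}$. \qed

\end{document}
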